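\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The number of regressions needed for modified treatment policies
that remember natural treatment values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized longitudinal modified treatment policies (G-LMTPs) assign
treatment as a function of all natural treatment values generated so far, and
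include delays of treatment. Existing estimators fit an outcome regression for
every natural history that the policy may have to remember, so that delaying a
binary treatment by $k$ periods takes $2^k$ regressions per time point. We ask
how much of this augmentation is necessary. None is needed for identification:
every G-LMTP counterfactual is an integer combination of counterfactuals under
policies that use only the current natural value. None is needed for
efficiency: with a binary treatment, one ordinary regression per time point
gives an efficient estimator under the usual $n^{-1/4}$ rate conditions.
Augmentation is needed for double robustness, and we determine how much.
Suppose that the treatment mechanism is estimated with $L_p$ error $\delta$,
and that a given number of black-box regressions, each with error $\eps$, may
be fitted at each time. The minimax risk is then of order
$n^{-1/2}+\delta\eps+\delta^{\min(\kappa,p)}$, where the integer $\kappa$ is
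computed from the ranks of explicit matrices. The last term disappears exactly
when the number of regressions reaches a Hankel rank of the policy. For the
$k$-period delay this number is $2^{k-1}$, and under $L_2$ conditions,
omitting one of these regressions gives the same rate as omitting all but one.
\end{abstract}

\section{Introduction}

Modified treatment policies define causal effects by altering the treatment
that a person would otherwise receive (D\'iaz and van der Laan, 2012; Haneuse
and Rotnitzky, 2013; Young et al., 2014). In a longitudinal study, the rule
used at one time may refer to natural treatment values from earlier times
(Richardson and Robins, 2013). A delay is the leading example, since a dose
that is held back today must be remembered until it is given.

Policies that use only the current natural value (LMTPs) have efficient,
sequentially doubly robust estimators based on one outcome regression per time
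point (D\'iaz et al., 2023). The same holds for the interventions of Wen et
al.\ (2023). D\'iaz et al.\ (2026) extended this theory to policies with
memory (G-LMTPs). Their estimators work on an augmented data set that holds a
copy of each individual for every natural history. With $K$ treatment levels
there are $K^t$ regression functions to learn at time $t$, or $K^k$ for a
$k$-period delay. They name scalable algorithms for long follow-up as an open
direction. It has not been known whether these regressions are required by the
estimand or only by that construction.

We settle this question for finite treatment spaces. Theorem~\ref{theo:iden}
writes every G-LMTP counterfactual as a signed sum of LMTP counterfactuals.
Our main result, Theorem~\ref{theo:main}, gives the minimax rate for each
policy and each allocation of regressions over time. It shows that $K-1$
regressions per time point always give a second-order remainder, that further
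regressions raise the order at explicit thresholds, and that double robustness
can require exponentially many. The lower bound allows arbitrary bounded
pseudo-outcomes, chosen adaptively from earlier fits, and an arbitrary final
estimator. Theorem~\ref{theo:est} gives estimators that attain the bound and
conditions under which they are efficient.

Our formulation builds on the structure-agnostic minimax theory of
Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2025). In those papers the
nuisance functions are fixed by the problem. Here the analyst chooses them,
and only their number is limited. Squared propensity errors are familiar for
interventions defined through the propensity score (Kennedy, 2019; McClean et
al., 2025). In our setting they are unavoidable for an estimand that does have
a doubly robust estimator, whenever too few regressions are fitted. The higher
orders are a form of the higher-order orthogonality of Mackey et al.\ (2018);
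see also Bonhomme et al.\ (2024). The use of a Hankel rank to measure memory
comes from the theory of weighted automata (Carlyle and Paz, 1971; Fliess,
1974).

\section{Notation and definition of causal effects}\label{sec:nota}

We observe $n$ independent copies of
$Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim\P$, with $Y\in[0,1]$ and
$A_t\in\cA=\{0,\ldots,K-1\}$, $K\ge2$. Overbars denote histories and
underbars denote futures, as in $\bar A_t=(A_1,\ldots,A_t)$ and
$\underline A_t=(A_t,\ldots,A_\tau)$. Let $H_t=(\bar A_{t-1},\bar L_t)$ and
$g_t(a\mid h)=\P(A_t=a\mid H_t=h)$. The model $\mathcal P$ consists of all
laws with $g_t\ge\gamma$ for every $t$, where $\gamma\in(0,1/K)$ is fixed.

We write $L_t=(V_t,X_t)$, where $V_t$ is the part read by the policy and has
finitely many values, and $X_t\in[0,1]$ holds the other covariates. No
smoothness is assumed, so $X_t$ may be a Borel code for any Euclidean vector.
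For estimation, finiteness of $V_t$ costs no generality. The decision table of
any policy at time $t$ takes finitely many values as the covariates vary, and
this table can be recorded as $V_t$.

Functions of a natural history $\bar s_t$ are treated as vectors in
$\R^{\cA^t}$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$.
We write $(\xi_1\otimes\cdots\otimes\xi_t)(\bar s_t)=\prod_u\xi_u(s_u)$, and
$e_s\in\R^\cA$ is the indicator of $s$. The $L_p(\P)$ norm is $\|\cdot\|_p$,
and $\P_n$ is the empirical measure. Constants in $\lesssim$, $\gtrsim$ and
$\asymp$ depend only on the policy, $\tau$, $K$ and $\gamma$.

\subsection{Policies that depend on past natural values}

Counterfactuals are defined by a structural equation model, as in D\'iaz et
al.\ (2026). At time $t$ the treatment equation produces a natural value
$s_t$, given the treatments $\bar a_{t-1}$ assigned so far. A \emph{G-LMTP}
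$d$ then assigns $a_t=d_t(\bar s_t,\bar a_{t-1},\bar v_t)$. It is an
\emph{LMTP} if no $d_t$ depends on $\bar s_{t-1}$. The resulting outcome is
$Y^d$, and the target is $\E[Y^d]$. We describe a policy by its kernel
\[
D(\bar s_\tau;\bar a_\tau,\bar v_\tau)
=\prod_{t=1}^\tau\one\{a_t=d_t(\bar s_t,\bar a_{t-1},\bar v_t)\}.
\]
The policy \emph{overrides} the natural value at time $t$ when $a_t\ne s_t$.
It is \emph{nontrivial} if an override occurs along some path with $D=1$.

\subsection{Delay and withholding interventions}\label{sec:examples}

We use three examples from D\'iaz et al.\ (2026). The \emph{$k$-period lag}
assigns $0$ for $t\le k$ and $s_{t-k}$ afterwards. The other two concern
binary treatments. The \emph{$k$-period delay of initiation} assigns $0$ for
$t\le k$ and $\max(a_{t-1},s_{t-k})$ afterwards. The \emph{withholding policy}
assigns $0$ at the first time that $s_t=1$, and assigns $s_t$ at all other
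times.

\section{Identification of causal effects}\label{sec:iden}

Define the random vectors
\[
\omega_t=\frac{g_t(\cdot\mid H_t)}{g_t(A_t\mid H_t)},\qquad
W_t=\omega_1\otimes\cdots\otimes\omega_t,\qquad
T=Y\,D(\cdot\,;\bar A_\tau,\bar V_\tau),
\]
with $W_0=1$. Under positivity and strong sequential randomization, the
g-formula in Theorem~1 of D\'iaz et al.\ (2026) identifies $\E[Y^d]$. In
weighted form it reads
\begin{equation}\label{eq:theta}
\theta(\P)=\E\langle W_\tau,T\rangle .
\end{equation}
We take \eqref{eq:theta} as the definition of $\theta$ on $\mathcal P$. For
every $t$ we have $\theta=\E\langle W_t,M_t(\cdot\,;A_t,H_t)\rangle$, where
\[
M_t(\bar s_t;a_t,h_t)=\E\Big[\sum_{\underline s_{t+1}}T(\bar s_\tau)
\prod_{u>t}\omega_u(s_u)\,\Big|\,A_t=a_t,H_t=h_t\Big].
\]
The coordinates of $M_t$ are the augmented regressions of D\'iaz et al.\
(2026), set to zero when $\bar s_t$ is incompatible with the treatments
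assigned through time $t$. The vector $M_t$ lies in the following known space.

\begin{definition}[Memory space]
Given $(\bar a_t,\bar v_t)$, arrange $D(\bar s_\tau;\bar a_\tau,\bar v_\tau)$
as a matrix with rows indexed by $\bar s_t$ and columns indexed by the
continuation $(\underline s_{t+1},\underline a_{t+1},\underline v_{t+1})$. We
call this the \emph{Hankel matrix} of the policy, and denote its column space
by $\cC_t=\cC_t(\bar a_t,\bar v_t)\subseteq\R^{\cA^t}$.
\end{definition}

A single LMTP cannot reproduce a delay, because it forgets the values that it
overrides. A contrast of LMTPs can. For the one-period lag with $\tau=2$ and
binary treatment,
\[
Y(0,A_1)=Y(0,0)+Y(1-A_1,A_1)-Y(1-A_1,0).
\]
The last two policies flip the first treatment, so the assigned value reveals
the natural one and no memory is needed. This works in general.

\begin{theorem}[Reduction to LMTPs]\label{theo:iden}
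For every G-LMTP $d$ there are LMTPs $d^1,\ldots,d^J$ and integers
$c_1,\ldots,c_J$ with sum one such that, in every structural equation model
and for every individual,
\[
Y^d=\sum_{j=1}^Jc_jY^{d^j}.
\]
Any such identity has $J\ge\dim\cC_t(\bar a_t,\bar v_t)$ for all
$t,\bar a_t,\bar v_t$.
\end{theorem}

The theorem uses no assumption about confounding. Hence any set of assumptions
that identifies all LMTP means also identifies all G-LMTP means. On
$\mathcal P$, it writes $\theta$ as a signed sum of ordinary iterated
conditional expectations. The identity is similar in spirit to simulation by
negative probabilities in physics (Al-Safi and Short, 2013). It does not
reduce the number of regressions, because $\dim\cC_t$ reaches $K^k$ for the
$k$-period lag when $\tau\ge2k$. We now ask how far that number can be reduced
by any method.

\section{Optimality theory}\label{sec:opt}

Fix $p\in[2,\infty]$ and $\delta,\eps\in(0,1]$. A \emph{pilot} is a treatment
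mechanism $\hat g=(\hat g_1,\ldots,\hat g_\tau)$ with $\hat g_t\ge\gamma$. It
is \emph{$\delta$-accurate} if $\|\zeta_t\|_p\le\delta$ for all $t$, where
\[
\zeta_t=\max_a|\hat g_t(a\mid H_t)-g_t(a\mid H_t)|.
\]
A \emph{regression at time $t$} takes a measurable pseudo-outcome
$f(Z)\in[-1,1]$ and returns a function $\hat\nu(a_t,h_t)\in[-1,1]$. The fit is
\emph{$\eps$-accurate} if $\|\hat\nu(A_t,H_t)-\E[f(Z)\mid A_t,H_t]\|_2\le\eps$.

\begin{definition}[Regression budget]\label{def:budget}
Let $N=(N_1,\ldots,N_\tau)$ be nonnegative integers. A \emph{procedure with
budget $N$} receives a pilot and requests regressions one at a time, in any
order, with at most $N_t$ at time $t$. Each request is a function of the pilot
and the previous fits. The procedure then reports an arbitrary function
$\hat\theta$ of the pilot, the fits and $Z_1,\ldots,Z_n$. The minimax risk is
\[
R_n(N,\delta,\eps)=\inf\,\sup\ \E|\hat\theta-\theta(\P)|.
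\]
The infimum is over procedures with budget $N$. The supremum is over
$\P\in\mathcal P$, $\delta$-accurate pilots and $\eps$-accurate fits.
\end{definition}

As usual with sample splitting, the pilot and the fits are treated as fixed
functions. Thus $R_n$ is the best guarantee that can be given conditionally on
the training sample and on any random seeds. The budget counts real-valued
functions of $(A_t,H_t)$ that must be learned. A pooled regression whose
augmentation columns take $N_t$ values therefore counts as $N_t$ regressions.

The risk is determined by a sequence of ranks that ends in a Hankel rank.

\begin{definition}[Graded ranks]\label{def:rank}
Fix $(\bar a_t,\bar v_t)$ and positive probability vectors
$\pi_1,\ldots,\pi_{t-1}$ on $\cA$. For $r\ge1$, let $\cJ_t^r$ be the span of
all vectors
\[
\xi_1\otimes\cdots\otimes\xi_{t-1}\otimes e_s
\]
such that $s\ne a_t$ and $\xi_u=\pi_u$ for all but at most $r-1$ indices $u$.
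Put $\cJ_t^0=\{0\}$. Let $\cS_t^r$ be the image of $\cJ_t^r$ under orthogonal
projection onto $\cC_t$. The \emph{rank of order $r$} is
\[
\rho_t(r)=\max_{\bar a_t,\bar v_t,\pi_1,\ldots,\pi_{t-1}}\dim\cS_t^r .
\]
\end{definition}

The sequence $\rho_t(r)$ is nondecreasing, and is constant for $r\ge t$. Its
final value $\rho_t(\infty)$ is the largest rank of a Hankel matrix restricted
to the rows that end in an override, $s_t\ne a_t$. At the other end,
$\rho_t(1)\le K-1$ for every policy.

\begin{theorem}[Minimax rate under a regression budget]\label{theo:main}
Let $d$ be a nontrivial G-LMTP, and let
\[
\kappa=\inf\{r\ge1:\rho_t(r)>N_t\text{ for some }t\}.
\]
Uniformly in $n\ge1$, $N$, $\delta$, $\eps$ and $p$,
\[
R_n(N,\delta,\eps)\asymp
\begin{cases}
n^{-1/2}+\delta\eps+\delta^{\min(\kappa,p)}&\text{if }\kappa<\infty,\\
n^{-1/2}+\delta\eps&\text{if }\kappa=\infty.
\end{cases}
\]
\end{theorem}

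To see where the ranks come from, let $\hat\omega_t$ be the weight vector
computed from the pilot. The bias of a doubly robust estimator pairs the
regression error at time $t$ with $W_{t-1}\otimes(\omega_t-\hat\omega_t)$. The
last factor vanishes at $s_t=A_t$, so only overrides matter. When $W_{t-1}$ is
expanded around the pilot, the terms of order at most $r$ in the pilot errors
lie in $\cJ_t^r$. It is therefore enough to learn the component of $M_t$ in
$\cS_t^r$. The lower bound shows that no other choice of pseudo-outcomes does
better, and that regressions at other times cannot make up for a shortfall at
time $t$. All proofs are in the Supplementary Materials. The following
consequences are immediate.

\begin{coro}\label{coro:main}
Let $d$ be nontrivial and let $N$ be fixed.
\begin{enumerate}[(i)]
\item The doubly robust bound $R_n\lesssim n^{-1/2}+\delta\eps$ holds for all
$n,\delta,\eps$ if and only if $N_t\ge\rho_t(\infty)$ for all $t$. If this
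condition fails and $\delta$ is fixed, $R_n$ stays bounded away from zero as
$n\to\infty$ and $\eps\to0$.
\item Let $p=2$. Every budget with $2\le\kappa<\infty$ has the same rate,
$n^{-1/2}+\delta\eps+\delta^2$.
\item Let $p=\infty$, $\delta=n^{-\alpha}$ and $\eps=n^{-\alpha'}$, with
$\alpha>0$ and $\alpha'\ge0$. Then $R_n=O(n^{-1/2})$ if and only if
$\alpha+\alpha'\ge1/2$ and $N_t\ge\rho_t(\lceil1/(2\alpha)\rceil-1)$ for all
$t$.
\end{enumerate}
\end{coro}

\section{Estimation and statistical inference}\label{sec:est}

We give two estimators. In both, the pilot and the regressions are fitted on
an independent sample, and each fit is truncated at a known bound for its
pseudo-outcome. We write $\hat W_t=\hat\omega_1\otimes\cdots\otimes\hat\omega_t$.

\subsection{Efficient estimator without augmented data}\label{sec:first}

The first estimator corrects inverse probability weighting for estimation of
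the weights, following the general approach of Newey (1994).

\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item For each $t$ and $s$, compute
$U_t(s)=\langle\hat W_{t-1}\otimes e_s\otimes\hat\omega_{t+1}\otimes\cdots
\otimes\hat\omega_\tau,T\rangle$.
\item For each $t$ and $j=1,\ldots,K-1$, regress $U_t(A_t+j)$ on $(A_t,H_t)$,
with addition modulo $K$. Denote the fit at $(a,h)$ by $\hat\mu_t(a+j;a,h)$.
\item Report $\P_n\hat\varphi$, where
\begin{equation}\label{eq:phi}
\hat\varphi=\langle\hat W_\tau,T\rangle+\sum_{t=1}^\tau\Big\{
\sum_{a\ne A_t}\hat\mu_t(A_t;a,H_t)
-\sum_{s\ne A_t}\hat\omega_t(s)\hat\mu_t(s;A_t,H_t)\Big\}.
\end{equation}
\end{enumerate}

These regressions use one row per individual and can be run in parallel. For
the $k$-period lag,
\[
\langle\hat W_\tau,T\rangle=Y\,\one\{A_1=\cdots=A_k=0\}
\prod_{u\le\tau-k}\hat\omega_u(A_{u+k})\prod_{u>\tau-k}\sum_s\hat\omega_u(s),
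\]
and $U_t(s)$ is the same product with $e_s$ in place of $\hat\omega_t$. No
natural histories are enumerated.

\subsection{Projected sequential regression estimator}\label{sec:proj}

The second estimator has an order $r\ge0$. It inserts a projection into the
sequentially doubly robust recursion of D\'iaz et al.\ (2026), which follows
Luedtke et al.\ (2017) and Rotnitzky et al.\ (2017).

\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Set $\Phi_\tau=T$.
\item For $t=\tau,\ldots,1$:
\begin{itemize}
\item At each $(a_t,h_t)$, form $\cS_t^r$ with $\pi_u=\hat g_u(\cdot\mid h_u)$.
Compute an orthonormal basis by Gram--Schmidt, and pad it with zero vectors to
obtain $b_{t,j}(a_t,h_t)$, $j=1,\ldots,\rho_t(r)$.
\item For each $j$, regress $\langle b_{t,j}(A_t,H_t),\Phi_t\rangle$ on
$(A_t,H_t)$ to obtain $\hat\nu_{t,j}$. Put
$\hat M_t=\sum_j\hat\nu_{t,j}b_{t,j}$.
\item Define
\begin{align}
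\Phi_{t-1}(\bar s_{t-1})={}&\sum_s\hat\omega_t(s)
\big\{\Phi_t(\bar s_{t-1},s)-\hat M_t((\bar s_{t-1},s);A_t,H_t)\big\}\notag\\
&+\sum_a\hat M_t((\bar s_{t-1},A_t);a,H_t).\label{eq:rec}
\end{align}
\end{itemize}
\item Report $\P_n\hat\varphi$, where $\hat\varphi=\Phi_0$.
\end{enumerate}

Let $\varphi-\theta$ denote the nonparametric efficient influence function of
$\theta$, derived in Corollary~1 of D\'iaz et al.\ (2026).

\begin{theorem}[Bias and efficiency]\label{theo:est}
Suppose that the pilot is $\delta$-accurate and that each fit is within $\eps$
in $L_2(\P)$ of the conditional mean of its pseudo-outcome. Consider either
estimator, with $r=1$ for that of \S\ref{sec:first}. Then
$|\hat\varphi|\lesssim1$ and
\begin{equation}\label{eq:bias}
|\E\hat\varphi-\theta|\lesssim\delta\eps+\delta^{\min(r+1,p)}.
\end{equation}
For the projected estimator with $r\ge\tau$, the last term is absent. If
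$r\ge1$, then $\|\hat\varphi-\varphi\|_2\lesssim\delta+\eps$. If in addition
$\delta,\eps\to0$ and the bias bound is $o(n^{-1/2})$, then
\[
\sqrt n(\P_n\hat\varphi-\theta)=\sqrt n\,\P_n(\varphi-\theta)+o_P(1),
\]
and the sample variance of $\hat\varphi$ is consistent for the variance of
$\varphi$.
\end{theorem}

In particular, the estimator of \S\ref{sec:first} is efficient for every
G-LMTP when $\delta$ and $\eps$ are $o(n^{-1/4})$. Applying the theorem within
each of a fixed number of folds gives the same conclusions under
cross-fitting.

\section{Illustration for delay interventions}\label{sec:illus}

Let $\rho(r)=\max_t\rho_t(r)$. With the same number of regressions at every
time, $\kappa$ is the first $r$ at which $\rho(r)$ exceeds that number.

\begin{proposition}\label{prop:ex}
Let $k\ge1$ and $\tau\ge2k$.
\begin{enumerate}[(i)]
\item For a nontrivial LMTP, and for the withholding policy, $\rho(r)=1$ for
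all $r\ge1$.
\item For the $k$-period delay of initiation, $\rho(1)=1$ and $\rho(r)=k$ for
all $r\ge2$.
\item For the $k$-period lag,
\[
\rho(r)=\sum_{j=0}^{r-1}\binom{k-1}{j}(K-1)^{j+1},
\qquad\rho(\infty)=(K-1)K^{k-1}.
\]
\end{enumerate}
\end{proposition}

The three examples all need memory, but their costs differ. With a binary
treatment, double robustness takes one regression per time point for
withholding, $k$ for a delay of initiation, and $2^{k-1}$ for a lag. The
withholding policy is the one in the Medicaid analysis of D\'iaz et al.\
(2026). Table~\ref{tab:lag} gives the full trade-off for a six-month lag over
one year.

\begin{table}[ht]
\centering
\caption{Term added to $n^{-1/2}+\delta\eps$ in the minimax risk, for a binary
lag with $k=6$ and $\tau=12$. Augmenting by the last six natural values takes
64 regressions.}\label{tab:lag}
\begin{tabular}{lccccccc}
\toprule
Regressions per time point&0&1--5&6--15&16--25&26--30&31&$\ge32$\\
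\midrule
$p=\infty$&$\delta$&$\delta^2$&$\delta^3$&$\delta^4$&$\delta^5$&$\delta^6$&none\\
$p=2$&$\delta$&$\delta^2$&$\delta^2$&$\delta^2$&$\delta^2$&$\delta^2$&none\\
\bottomrule
\end{tabular}
\end{table}

By Corollary~\ref{coro:main}(iii), any polynomial uniform rate for the pilot
makes the number required for root-$n$ estimation polynomial in $k$. For a
binary lag with $\delta\eps=O(n^{-1/2})$, that number is one when
$\delta=n^{-1/4}$, $k$ when $\delta=n^{-1/6}$, and $1+\binom k2$ when
$\delta=n^{-1/8}$.

The rank can also be far smaller than the number of histories that a policy
distinguishes. Suppose that a binary policy assigns $0$ for $k$ periods, and
then at $\tau=k+1$ gives the natural value from a period named by
$V_\tau\in\{1,\ldots,k\}$. It must distinguish all $2^k$ histories. Yet
$\cC_t$ is spanned by the functions $1,s_1,\ldots,s_t$ for $t\le k$, and the
override rows have $s_t=1$, so $\rho(\infty)=k$.

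\section{Conclusion}

The augmented regressions of a G-LMTP protect against errors in the treatment
mechanism beyond first order, and the graded ranks say how many are needed for
each order of protection.

The result has limits that suggest further work. We charge the same error
$\eps$ to every regression. In practice the projected targets depend on the
pilot, and they may be easier or harder to learn than the augmented ones. The
lower bound concerns the procedures of Definition~\ref{def:budget}. It does
not cover guarantees that average over randomized pseudo-outcomes, or methods
that use more information about a learner than its accuracy (see Gu et al.,
2026). Our constants depend on the horizon, and we count regressions rather
than arithmetic operations. Finally, we assume that every treatment level is
possible at every time, so structural zeros such as absorbing treatments are
not covered.

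\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Al-Safi, S. W. and Short, A. J. (2013). Simulating all nonsignaling
correlations via classical or quantum theory with negative probabilities.
\emph{Physical Review Letters} 111, 170403.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The
fundamental limits of structure-agnostic functional estimation.
arXiv:2305.04116.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A
Neyman-orthogonalization approach to the incidental parameter problem in
likelihood models. arXiv:2412.10304.
\item Carlyle, J. W. and Paz, A. (1971). Realizations by stochastic finite
automata. \emph{Journal of Computer and System Sciences} 5, 26--40.
\item D\'iaz, I. and van der Laan, M. J. (2012). Population intervention
causal effects based on stochastic interventions. \emph{Biometrics} 68,
541--549.
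\item D\'iaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023).
Nonparametric causal effects based on longitudinal modified treatment
policies. \emph{Journal of the American Statistical Association} 118,
846--857.
\item D\'iaz, I., Williams, N. T., Morzywo{\l}ek, P. and Rudolph, K. E.
(2026). Modified treatment policies that depend on the sequence of natural
treatment values. arXiv:2605.24167.
\item Fliess, M. (1974). Matrices de Hankel. \emph{Journal de Math\'ematiques
Pures et Appliqu\'ees} 53, 197--222.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in
black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of
interventions that modify the received treatment. \emph{Statistics in
Medicine} 32, 5260--5277.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds
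for general linear functional estimation. arXiv:2512.17341.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical
queries. \emph{Journal of the ACM} 45, 983--1006.
\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental
propensity score interventions. \emph{Journal of the American Statistical
Association} 114, 645--656.
\item Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017).
Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine
learning: power and limitations. \emph{International Conference on Machine
Learning}.
\item McClean, A., Levis, A. W., Williams, N. and D\'iaz, I. (2025).
Longitudinal weighted and trimmed treatment effects with flip interventions.
arXiv:2506.09188.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric
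estimators. \emph{Econometrica} 62, 1349--1382.
\item Richardson, T. S. and Robins, J. M. (2013). Single world intervention
graphs (SWIGs). Working Paper 128, Center for Statistics and the Social
Sciences, University of Washington.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3,
1305--1321.
\item Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust
estimation of the mean of the g-functional. arXiv:1705.08582.
\item Wen, L., Marcus, J. L. and Young, J. G. (2023). Intervention treatment
distributions that depend on the observed treatment process and model double
robustness in causal survival analysis. \emph{Statistical Methods in Medical
Research} 32, 509--523.
\item Young, J. G., Hern\'an, M. A. and Robins, J. M. (2014). Identification,
estimation and approximation of risk under interventions that depend on the
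natural value of treatment using observational data. \emph{Epidemiologic
Methods} 3, 1--19.
\end{list}

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Identification (Theorem \ref{theo:iden})}

Write $D^d$ for the kernel of $d$. Let $\bar A(\bar a)$, $\bar V(\bar a)$ and
$Y(\bar a)$ be the natural treatments, policy covariates and outcome under the
static regime $\bar a$. By recursion in $t$, the treatment path assigned by
$d$ is the only $\bar a$ with $D^d(\bar A(\bar a);\bar a,\bar V(\bar a))=1$.
Thus
\[
Y^d=\sum_{\bar a}Y(\bar a)\,D^d(\bar A(\bar a);\bar a,\bar V(\bar a)).
\]
A linear identity between kernels therefore gives the same identity between
counterfactuals. The converse follows by taking models in which the natural
values and covariates are constant and $Y(\cdot)$ is the indicator of one
treatment path.

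We prove the identity for kernels by induction on $\tau$. For $\tau=1$ every
policy is an LMTP. For $\tau>1$, let $o$ be the policy on times
$2,\ldots,\tau$ that never overrides. Let $d^{v,s}$ be the policy on these
times obtained from $d$ by fixing $v_1=v$, $s_1=s$ and $a_1=d_1(s,v)$. Let
$d^0$ be the LMTP that applies $d_1$ and then $o$. Then
\[
D^d-D^{d^0}=\sum_{v,s}\one\{v_1=v,\,s_1=s,\,a_1=d_1(s,v)\}\,(D^{d^{v,s}}-D^o).
\]
By induction, the right side is an integer combination of terms
\begin{equation}\label{eq:term}
\one\{v_1=v,\,s_1=s,\,a_1=a\}\,(D^{\tilde d}-D^o),
\end{equation}
where $\tilde d$ is an LMTP on times $2,\ldots,\tau$.

Let $d'$ and $d''$ both apply, at time one, the permutation of $\cA$ that
exchanges $s$ and $a$. Afterwards $d''$ follows $o$, while $d'$ follows
$\tilde d$ if $(v_1,a_1)=(v,a)$ and follows $o$ otherwise. Both are LMTPs.
Under both, $a_1=a$ holds exactly when $s_1=s$. Hence \eqref{eq:term} equals
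$D^{d'}-D^{d''}$. These differences have coefficient sum zero, which completes
the induction.

For the last claim, fix $(\bar a_t,\bar v_t)$. The kernel of an LMTP is a
function of $\bar s_t$ times a function of the continuation, so its Hankel
matrix has rank at most one. A combination of $J$ such matrices has rank at
most $J$.\qed

\section{Bias and efficiency (Theorem \ref{theo:est})}

Put $\Delta_t=\omega_t-\hat\omega_t$. Then $\Delta_t(A_t)=0$, and every entry
of $\Delta_t$ is $\lesssim\zeta_t$ in absolute value. The weights and the
truncated fits are bounded. Hence so is $\hat\varphi$, and by backward
induction so are $\Phi_t$ and $\hat M_t$. Gram--Schmidt applied to a finite
list of measurable vectors, with zero residuals discarded, gives a measurable
basis. For any bounded function $f$,
\begin{equation}\label{eq:swap}
\E\Big[\sum_af(A_t;a,H_t)\,\Big|\,H_t\Big]
=\E\Big[\sum_s\omega_t(s)f(s;A_t,H_t)\,\Big|\,H_t\Big],
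\end{equation}
because both sides equal $\sum_{s,a}g_t(s\mid H_t)f(s;a,H_t)$. Since
$\zeta_u\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[\zeta_{u_1}\cdots\zeta_{u_j}]\le\max_u\E[\zeta_u^{\,j}]\le\delta^{\min(j,p)}.
\end{equation}

\paragraph{Bias of the estimator without augmented data.}
By \eqref{eq:swap},
\[
\E\hat\varphi=\E\langle\hat W_\tau,T\rangle
+\sum_t\E\sum_{s\ne A_t}\Delta_t(s)\hat\mu_t(s;A_t,H_t).
\]
The vector $\Delta_t$ is a function of $(A_t,H_t)$. By Cauchy--Schwarz,
replacing $\hat\mu_t(s;A_t,H_t)$ by $U_t(s)$ therefore changes this expression
by $O(\delta\eps)$. The result consists of the terms of degree zero and one in
the expansion of
$\theta=\E\langle\bigotimes_t(\hat\omega_t+\Delta_t),T\rangle$. The other
terms are $O(\delta^2)$ by \eqref{eq:holder}.

\paragraph{Bias of the projected estimator.}
We first check that $\Phi_t\in\cC_t(\bar A_t,\bar V_t)$. This is clear for
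$t=\tau$. If $c\in\cC_t((\bar a_{t-1},a),(\bar v_{t-1},v))$, then every slice
$c(\cdot,s)$ lies in $\cC_{t-1}(\bar a_{t-1},\bar v_{t-1})$, since a slice of
a column of the Hankel matrix at $t$ is a column of the Hankel matrix at
$t-1$. We have $\hat M_t\in\cS_t^r\subseteq\cC_t$, and \eqref{eq:rec} is a
linear combination of slices of $\Phi_t$ and $\hat M_t$. The claim follows by
backward induction. Consequently $\tilde M_t=\E[\Phi_t\mid A_t,H_t]$ lies in
$\cC_t$.

Below, $\hat M_t$ is evaluated at $(A_t,H_t)$. Since $W_{t-1}$ is a function
of $H_t$, equations \eqref{eq:rec} and \eqref{eq:swap} give
\[
\E\langle W_{t-1},\Phi_{t-1}\rangle
=\E\langle W_{t-1}\otimes\hat\omega_t,\Phi_t-\hat M_t\rangle
+\E\langle W_{t-1}\otimes\omega_t,\hat M_t\rangle.
\]
Subtract $\E\langle W_t,\Phi_t\rangle$, condition on $(A_t,H_t)$, and sum over
$t$. This yields
\begin{equation}\label{eq:tele}
\E\Phi_0-\theta=\sum_{t=1}^\tau
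\E\langle W_{t-1}\otimes\Delta_t,\hat M_t-\tilde M_t\rangle.
\end{equation}
Let $\Pi_t$ be the orthogonal projection onto $\cS_t^r$, and write
\[
\hat M_t-\tilde M_t=(\hat M_t-\Pi_t\tilde M_t)-(\tilde M_t-\Pi_t\tilde M_t).
\]
The coordinates of the first part in the basis $b_{t,j}$ are the regression
errors. This part contributes $O(\delta\eps)$ to \eqref{eq:tele}.

The second part is bounded, lies in $\cC_t$, and is orthogonal to $\cS_t^r$.
It is therefore orthogonal to $\cJ_t^r$. Expand
\[
W_{t-1}\otimes\Delta_t=(\hat\omega_1+\Delta_1)\otimes\cdots\otimes
(\hat\omega_{t-1}+\Delta_{t-1})\otimes\Delta_t.
\]
Each $\hat\omega_u$ is a multiple of $\pi_u=\hat g_u(\cdot\mid H_u)$, and
$\Delta_t$ is a combination of the $e_s$ with $s\ne A_t$. Every term with at
most $r$ factors $\Delta$ thus lies in $\cJ_t^r$ and contributes zero. The
other terms contribute $O(\delta^{\min(r+1,p)})$ by \eqref{eq:holder}. There
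are none when $r\ge\tau$. This proves \eqref{eq:bias}.

\paragraph{Efficiency.}
In our notation, Corollary~1 of D\'iaz et al.\ (2026) states that the
efficient influence function is $\varphi-\theta$, where
\[
\varphi=\langle W_\tau,T\rangle+\sum_{t=1}^\tau\Big\{
\sum_a\langle W_{t-1}\otimes e_{A_t},M_t(\cdot\,;a,H_t)\rangle
-\langle W_t,M_t(\cdot\,;A_t,H_t)\rangle\Big\}.
\]
The two terms in braces collect their functions $q_t$ and $m_t$, respectively.
Put $\mu_t(s;a,H_t)=\langle W_{t-1}\otimes e_s,M_t(\cdot\,;a,H_t)\rangle$.
Since $\omega_t(A_t)=1$, the terms $\mu_t(A_t;A_t,H_t)$ cancel, and $\varphi$
is \eqref{eq:phi} with the hats removed. Unrolling \eqref{eq:rec} shows in the
same way that $\Phi_0$ has the form \eqref{eq:phi}, with
$\hat\mu_t(s;a,H_t)=\langle\hat W_{t-1}\otimes e_s,\hat M_t(\cdot\,;a,H_t)\rangle$.
By \eqref{eq:swap} applied to squared errors, the bound on
$\|\hat\varphi-\varphi\|_2$ follows once we show
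\begin{equation}\label{eq:mu}
\big\|\one\{s\ne A_t\}(\hat\mu_t-\mu_t)(s;A_t,H_t)\big\|_2\lesssim\delta+\eps.
\end{equation}

For the first estimator, \eqref{eq:mu} holds because $\mu_t$ is the
conditional mean of $U_t(s)$ computed with the true weights. For the projected
estimator with $r\ge1$, we have $\hat W_{t-1}\otimes e_s\in\cJ_t^r$ whenever
$s\ne A_t$. On this event, $\hat\mu_t$ is thus within $O(\eps)$ in $L_2$ of
$\langle\hat W_{t-1}\otimes e_s,\tilde M_t\rangle$. The calculation leading to
\eqref{eq:tele}, started at time $t$, gives
\[
(\tilde M_t-M_t)(\bar s_t)=\sum_{u>t}\E\big[\langle e_{s_1}\otimes\cdots\otimes
e_{s_t}\otimes\omega_{t+1}\otimes\cdots\otimes\omega_{u-1}\otimes\Delta_u,
\hat M_u-\Phi_u\rangle\,\big|\,A_t,H_t\big].
\]
This is $O(\delta)$ in $L_2$, as is $\hat W_{t-1}-W_{t-1}$, which proves
\eqref{eq:mu}.

Finally,
\[
\P_n\hat\varphi-\theta=\P_n(\varphi-\theta)
+(\P_n-\P)(\hat\varphi-\varphi)+(\E\hat\varphi-\theta).
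\]
The middle term is $O_P\{n^{-1/2}(\delta+\eps)\}$ by Chebyshev's inequality.
Consistency of the sample variance follows from boundedness and
$\|\hat\varphi-\varphi\|_2\to0$.\qed

\section{Minimax rate (Theorem \ref{theo:main})}

For the upper bound, use the projected estimator with $r=\kappa-1$ if
$\kappa<\infty$, and with $r=\tau$ otherwise. It fits $\rho_t(r)\le N_t$
regressions at time $t$. Rescaling its pseudo-outcomes to $[-1,1]$ changes
$\eps$ by a constant factor. Theorem~\ref{theo:est} bounds the bias, and
boundedness of $\hat\varphi$ gives a standard deviation $\lesssim n^{-1/2}$.

The lower bound rests on the following lemma. Its proof uses random signs on
small cells, as in Robins et al.\ (2009) and Balakrishnan et al.\ (2023). It
answers all requests from one reference law, as in lower bounds for
statistical queries (Kearns, 1998).

\begin{lemma}\label{lem:lower}
There is $\eta_0\in(0,1/4]$, depending only on the policy, $\tau$, $K$ and
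$\gamma$, with the following property. Let $t,r\in\{1,\ldots,\tau\}$,
$\eta\in(0,\eta_0]$ and $\beta\in(0,1]$, and suppose that
$\eta\beta^{1/p}\le\delta$.
\begin{enumerate}[(a)]
\item If $\rho_t(r)>N_t$, then $R_n\gtrsim\beta\eta^r$.
\item If $r=1$ and $\rho_t(1)\ge1$, then $R_n\gtrsim\beta\eta\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a procedure and write $\rho=\rho_t(r)\ge1$.

\emph{Step 1: a reference law.}
Let $\mathcal R$ be the finite family of vectors
$\xi=\xi_1\otimes\cdots\otimes\xi_{t-1}\otimes e_{s_t}$ with $s_t\ne a_t$ and
\[
\xi_u=e_{s_u}-\pi_u\quad(u\in S),\qquad \xi_u=\pi_u\quad(u\notin S),
\]
where $S\subseteq\{1,\ldots,t-1\}$, $|S|\le r-1$ and $s_u\in\cA$. This family
spans $\cJ_t^r$. Hence $\dim\cS_t^r$ is the rank of the matrix of inner
products between $\mathcal R$ and the columns of the Hankel matrix. Its
entries are polynomials in $\pi_1,\ldots,\pi_{t-1}$, so a minor that is
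nonzero somewhere is nonzero on a dense subset of the product of simplices.
We can therefore fix $(\bar a_t^*,\bar v_t^*)$ and $\pi_1,\ldots,\pi_{t-1}$
that attain $\rho$ and have all entries larger than $\gamma$. Let $\pi_t$ be
uniform. Take $\eta_0\le1/4$ so that all these entries are at least
$\gamma+\eta_0$, for each of the finitely many pairs $(t,r)$.

For a law $F$ of the variables after $A_t$, let $M(F)$ be the value of $M_t$
at $(\bar a_t^*,\bar v_t^*)$ when these variables have conditional law $F$.
For $t<\tau$, consider the laws $F$ of the following kind. The vector
$\underline V_{t+1}$ is a constant $\underline v$, and each $X_u$ is uniform
on an interval. Each $A_u$ has a law $\pi_u'\ge\gamma$. These variables are
independent, and $Y=\one\{\underline A_{t+1}=\underline a\}$ for a fixed
$\underline a$. Then
\[
M(F)(\bar s_t)=\sum_{\underline s_{t+1}}
D\big(\bar s_\tau;(\bar a_t^*,\underline a),(\bar v_t^*,\underline v)\big)
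\prod_{u>t}\pi_u'(s_u).
\]
Since $\gamma<1/K$, the admissible $\pi_u'$ span $\R^\cA$, and so the vectors
$M(F)$ span $\cC_t$. For $t=\tau$ the same holds with the single law $Y=1$,
and $\rho=1$.

Choose $F_1,\ldots,F_\rho$ among these laws so that the vectors
$(\langle\xi,M(F_i)\rangle)_{\xi\in\mathcal R}$ are linearly independent. Let
$F_0$ be like $F_1$ but with $Y=0$, so that $M(F_0)=0$. For $t<\tau$, give
$X_{t+1}$ disjoint intervals under $F_0,\ldots,F_\rho$. The label $I$ of the
law in use is then a function of $X_{t+1}$. For $t=\tau$ the label is $I=Y$.
In either case, the law of $I$ does not affect the treatment mechanisms after
time $t$. Under any mixture of the $F_i$, at $(\bar a_t^*,\bar v_t^*)$, we
thus have
\begin{equation}\label{eq:mix}
M_t=\sum_{i=0}^\rho\P(I=i\mid A_t,H_t)\,M(F_i).
\end{equation}

Define $\P_0$ as follows. For $u\le t$, let $V_u=v_u^*$, let $X_u$ be uniform
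on $[0,1]$, and let $A_u\sim\pi_u$. Let $I$ be uniform on $\{0,\ldots,\rho\}$.
These variables are independent, and the variables after $A_t$ are drawn from
$F_I$. Give the procedure the treatment mechanism of $\P_0$ as its pilot, and
answer each request with the exact conditional mean under $\P_0$. Off the
support of $\P_0$, extend these functions in any admissible way. This fixes a
finite list of pseudo-outcomes and fits, and makes $\hat\theta$ a fixed
function of the sample.

\emph{Step 2: a direction missed by the regressions at time $t$.}
For $\bar x\in[0,1]^t$, let $f_{ji}(\bar x)$ be the mean of the $j$th
pseudo-outcome requested at time $t$, when the past is
$(\bar a_t^*,\bar v_t^*,\bar x)$ and the future has law $F_i$. In case (a),
the system
\[
\sum_{i=0}^\rho\psi_i=0,\qquad
\sum_{i=0}^\rho\psi_if_{ji}(\bar x)=0\quad\text{for all }j
\]
has at most $N_t+1\le\rho$ equations in $\rho+1$ unknowns. Let $\psi(\bar x)$
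be a solution of unit length. It can be chosen measurably, by normalizing the
first nonzero projection of a coordinate vector onto the solution space. Put
$\lambda=1/2$. In case (b), let $\psi$ be any unit vector with sum zero, and
put $\lambda=\eps/2$.

Write $M^\psi(\bar x)=\sum_i\psi_i(\bar x)M(F_i)$. A unit vector with sum zero
has $(\psi_1,\ldots,\psi_\rho)\ne0$. Linear independence and compactness
therefore give $\max_{\xi\in\mathcal R}|\langle\xi,M^\psi(\bar x)\rangle|
\gtrsim1$, with a constant that does not depend on the procedure. Since
$\mathcal R$ is finite, some $\xi\in\mathcal R$ satisfies
\[
Q=\int_{x_1\le\beta}|\langle\xi,M^\psi(\bar x)\rangle|\,d\bar x\gtrsim\beta.
\]
Fix this $\xi$, with its set $S$ and its values $s_u$, $u\in S\cup\{t\}$.
Change the sign of $\psi(\bar x)$ where needed, so that
$\langle\xi,M^\psi(\bar x)\rangle\ge0$ everywhere.

\emph{Step 3: the alternatives.}
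Divide $[0,1]$ into $B$ equal cells. For $u\le t$, let $\sigma_u(\cdot)$ be
constant on cells, with values $\pm1$ that are uniform and independent across
cells and times. Abbreviate $\sigma_u=\sigma_u(X_u)$ and
$\chi=\prod_{u\in S\cup\{t\}}\sigma_u$. The law $\P_\sigma$ is obtained from
$\P_0$ by making two changes on the event $X_1\le\beta$. First,
\[
g_u(\cdot\mid H_u)=\pi_u+\eta\sigma_u(e_{s_u}-\pi_u),\qquad u\in S\cup\{t\}.
\]
Second, when also $\bar A_t=\bar a_t^*$,
\[
\P_\sigma(I=i\mid A_t,H_t)=\frac1{\rho+1}
\Big\{1+\frac{\lambda\chi\psi_i(\bar X_t)}{1-\eta\sigma_t}\Big\}.
\]
These are probabilities because $\lambda/(1-\eta)\le2/3$ and $\sum_i\psi_i=0$.
We have $\P_\sigma\in\mathcal P$ by the choice of $\eta_0$. The pilot is
$\delta$-accurate for $\P_\sigma$, since $\zeta_u\le\eta\one\{X_1\le\beta\}$.

The likelihood ratio is $d\P_\sigma/d\P_0=\prod_{u\le t}\Lambda_u$, where
$\Lambda_u$ is the factor for $A_u$ if $u<t$, and $\Lambda_t$ is the factor
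for $(A_t,I)$. On $X_1\le\beta$ we have
$g_t(a_t^*\mid H_t)=(1-\eta\sigma_t)\pi_t(a_t^*)$, because $s_t\ne a_t^*$.
Hence
\[
\Lambda_t=1+\sigma_t\one\{X_1\le\beta\}\Big\{\eta\,
\frac{e_{s_t}(A_t)-\pi_t(A_t)}{\pi_t(A_t)}
+\lambda\one\{\bar A_t=\bar a_t^*\}\psi_I(\bar X_t)\prod_{u\in S}\sigma_u\Big\}.
\]
Thus every factor has the form $\Lambda_u=1+\sigma_uG_u$, where $G_u$ is
bounded and involves only signs from times before $u$. Let $\E_\sigma$ denote
the average over the signs. Averaging first over the signs at time $t$, then
over those at $t-1$, and so on, gives the following fact. If data points
$z_1,\ldots,z_m$ lie in pairwise different cells at each of the times
$u+1,\ldots,t$, then
\begin{equation}\label{eq:avg}
\E_\sigma\prod_{j=1}^m\prod_{u'=u+1}^t\Lambda_{u'}(z_j)=1.
\end{equation}

\emph{Step 4: the fits remain accurate.}
For a request at a time after $t$, the conditional law of the future is the
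same under $\P_\sigma$ and $\P_0$, so the fit is exact. At time $t$, the
conditional mean of the $j$th pseudo-outcome is either unchanged or changes by
\[
\frac{\lambda\chi}{(\rho+1)(1-\eta\sigma_t)}
\sum_i\psi_i(\bar X_t)f_{ji}(\bar X_t).
\]
This is zero in case (a), and at most $\eps$ in absolute value in case (b).

For a pseudo-outcome $f$ requested at a time $u<t$, the change is
\[
\int f\,\Big(\prod_{u'=u+1}^t\Lambda_{u'}-1\Big)\,d\P_0(\cdot\mid A_u,H_u).
\]
Write its square as an integral over two independent futures. By
\eqref{eq:avg} with $m=1$ and $m=2$, the integrand averages to zero over the
signs unless the two futures share a cell at one of the times $u+1,\ldots,t$.
That event has probability at most $\tau/B$. The likelihood ratio is bounded,
so the squared $L_2(\P_\sigma)$ error of the fit has $\E_\sigma$-mean
$O(1/B)$. There are finitely many requests. By Markov's inequality, all fits
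are $\eps$-accurate for $\P_\sigma$ with probability tending to one as
$B\to\infty$.

\emph{Step 5: the parameter changes.}
Under $\P_0$ and $\P_\sigma$, the vectors $g_u=g_u(\cdot\mid H_u)$, $u\le t$,
do not depend on past treatments. Therefore
\begin{equation}\label{eq:int}
\theta=\E\langle W_t,M_t\rangle
=\int\sum_{\bar a_t}\langle g_1\otimes\cdots\otimes g_t,M_t\rangle\,d\bar x.
\end{equation}
By \eqref{eq:mix}, $M_t$ under $\P_\sigma$ equals its value under $\P_0$ plus
\[
\one\{x_1\le\beta,\ \bar a_t=\bar a_t^*\}\,
\frac{\lambda\chi}{(\rho+1)(1-\eta\sigma_t)}\,M^\psi(\bar x).
\]
For fixed $\bar x$ the vectors $g_u$ are independent under $\E_\sigma$, with
means $\pi_u$. The value of $M_t$ under $\P_0$ thus contributes $\theta(\P_0)$
to $\E_\sigma\theta(\P_\sigma)$. For the added term, let $x_1\le\beta$. Then
$\E_\sigma[\sigma_ug_u]=\eta\xi_u$ for $u\in S$, and $g_u=\xi_u$ for the other
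$u<t$. Since $g_t=(1-\eta\sigma_t)\pi_t+\eta\sigma_te_{s_t}$,
\[
\E_\sigma\Big[\frac{\sigma_tg_t}{1-\eta\sigma_t}\Big]
=\frac{\eta}{1-\eta^2}\,e_{s_t}.
\]
It follows that
\[
2\Gamma:=\E_\sigma\theta(\P_\sigma)-\theta(\P_0)
=\frac{\lambda\eta^{|S|+1}Q}{(\rho+1)(1-\eta^2)}\gtrsim\lambda\beta\eta^r,
\]
and $\Gamma$ does not depend on $B$. The integrand in \eqref{eq:int} is
bounded, and its values at two points are independent unless the points share
a cell at some time. So $\theta(\P_\sigma)$ has variance $O(1/B)$, and
$\theta(\P_\sigma)\ge\theta(\P_0)+\Gamma$ with probability tending to one.

\emph{Step 6: the sample does not reveal the change.}
By \eqref{eq:avg} with $u=0$ and $m=n$, the density of
$\E_\sigma\P_\sigma^n$ with respect to $\P_0^n$ equals one unless two
observations share a cell at some time up to $t$. The total variation distance
between these laws is therefore at most $\tau n^2/B$.

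Let $q=\P_0^n\{\hat\theta\ge\theta(\P_0)+\Gamma/2\}$. The risk under $\P_0$ is
at least $q\Gamma/2$. By Steps 4 and 5 and the total variation bound, there is
a $\sigma$ for which all fits are accurate and the risk under $\P_\sigma$ is
at least $\{1-q-o(1)\}\Gamma/2$. Letting $B\to\infty$ shows that the
worst-case risk of the procedure is at least $\Gamma/4$. This proves both
parts.
\end{proof}

We now finish the proof of Theorem~\ref{theo:main}. Since $d$ is nontrivial,
there is a path with $D=1$ and $s_t\ne a_t$ for some $t$. The corresponding
column of the Hankel matrix has positive inner product with
$\pi_1\otimes\cdots\otimes\pi_{t-1}\otimes e_{s_t}$, so $\rho_t(1)\ge1$.
Lemma~\ref{lem:lower}(b) with $(\beta,\eta)=(1,\eta_0\delta)$ gives
$R_n\gtrsim\delta\eps$.

If $\kappa<\infty$, then $\kappa\le\tau$, and Lemma~\ref{lem:lower}(a) applies
with $r=\kappa$ at some time $t$. The choice $(\beta,\eta)=(1,\eta_0\delta)$
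gives $R_n\gtrsim\delta^\kappa$. For finite $p$, the choice
$(\beta,\eta)=(\delta^p,\eta_0)$ gives $R_n\gtrsim\delta^p$.

For the term $n^{-1/2}$, let the $V_t$ be constant and let the $A_t$ and $X_t$
be independent. Let all of them be uniform except $X_1$, which is uniform
within each half of $[0,1]$, and put $Y=\one\{X_1\le1/2\}$. Then
$\theta=\P(X_1\le1/2)$. Compare the laws with $\theta=1/2$ and
$\theta=1/2+1/(4\sqrt n)$. They have the same treatment mechanism and the same
conditional laws given each $(A_t,H_t)$, so the exact pilot and fits agree.
The chi-squared divergence between their $n$-fold products is at most
$e^{1/4}-1$, and Le Cam's two-point bound gives $R_n\gtrsim n^{-1/2}$. The
largest of these lower bounds is comparable to their sum.\qed

\section{Ranks of the examples (Proposition \ref{prop:ex})}

We showed above that $\rho(1)\ge1$ for every nontrivial policy.

(i) The Hankel matrices of an LMTP have rank at most one. For the withholding
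policy, the only row with $s_t\ne a_t$ that can be nonzero is
$\bar s_t=(0,\ldots,0,1)$. In both cases $\rho(\infty)\le1$.

(ii) We have $\rho(1)\le K-1=1$. If $\bar a_t\ne0$, then either no natural
history is compatible with $\bar a_t$, or all later assignments equal one.
Hence $\dim\cC_t\le1$. If $\bar a_t=0$, a compatible history with $s_t=1$ has
its first one at a time $u\in(t-k,t]$, and its row depends only on $u$. Thus
$\rho(\infty)\le k$.

Now let $k\le t\le\tau-k$ and $\bar a_t=0$. For each $u\in(t-k,t]$, a
continuation that starts treatment at $u+k$ gives the column
$c_u=\one\{\text{the first one in }\bar s_t\text{ is at }u\}$. Consider the
product vector that has $e_1$ in positions $u$ and $t$, and the vectors
$\pi_{u'}$ in the other positions. It belongs to $\cJ_t^2$. Its inner product
with $c_u$ is positive, and its inner product with $c_{u'}$ is zero for
$u'>u$. This triangular system shows that $\rho_t(2)\ge k$.

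(iii) The kernel is
$\prod_{u\le k}\one\{a_u=0\}\prod_{u\le\tau-k}\one\{s_u=a_{u+k}\}$. Call a
time $u\le t$ \emph{pending} if $t<u+k\le\tau$. Unless it is zero, $\cC_t$ is
a tensor product of one space for each $u\le t$. That space is $\R^\cA$ when
$u$ is pending. Otherwise it is the line spanned by $e_{a_{u+k}}$ if
$u+k\le t$, and by the vector of ones if $u+k>\tau$. Projection onto $\cC_t$
acts on each factor separately, and a positive $\pi_u$ has nonzero projection
onto each of these lines.

If $t\le\tau-k$, then $t$ is pending, as are $\min(t,k)-1$ earlier times. For
each of these earlier times, write $\R^\cA$ as the direct sum of the line
through $\pi_u$ and a complement of dimension $K-1$. The space $\cS_t^r$ is
the direct sum of the products that use the complement at no more than $r-1$
of these times, with last factor $\mathrm{span}\{e_s:s\ne a_t\}$. Hence
\[
\dim\cS_t^r=\sum_{j=0}^{r-1}\binom{\min(t,k)-1}{j}(K-1)^{j+1}.
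\]
This is the stated value for $k\le t\le\tau-k$, where also $\dim\cC_t=K^k$,
and it is no larger for $t<k$. If $t>\tau-k$, the last factor is a line and at
most $k-1$ times are pending, so the dimension is again no larger. The formula
for $\rho(\infty)$ follows from the binomial theorem.\qed

\end{document}
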